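# Sharp Rates for Mirror-Space Aggregation: Distributed Learning over non-IID Data and Time-varying Communication Links

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperPrism (Du et al., 2024) trains a model on $m$ devices by averaging in the dual space of a mirror map that is uniformly convex of degree $p+1$. For smooth convex losses with bounded gradients, its main theorem gives error $O(T^{-1/(p+1)})$ after $T$ rounds. We determine the true rate of this iteration, and the best rate that any deterministic first-order algorithm can have in the same setting. The unmodified iteration converges at rate $\Theta(T^{-2/(p+2)})$, with no bound on the gradients. Our upper and lower bounds agree, up to absolute constants, in every parameter of the losses and the network. We then give an accelerated form of mirror-space aggregation with error $O((\tau/T)^{(p+3)/(p+1)})$ at every device, where $\tau$ is the mixing time. This bound is optimal over the class of uniformly convex geometries, even against algorithms with arbitrary local computation and arbitrarily long messages. None of the bounds contains a logarithmic or dimension-dependent factor.

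## 1 Introduction

In decentralized learning, devices with different data train one model by exchanging messages over links that come and go. Most methods average the local models linearly. HyperPrism [1] averages their images under a mirror map, and weighted power means of degree $p$ are its main example. Suppose the network is connected over each block of $B$ rounds and its positive weights are at least $\zeta$. Put $\chi=Bm^2/\zeta$. With a tuned step size, Theorem 5.7 of [1] bounds the error in the average loss by

$$O\big(GR\,(m\chi/T)^{1/(p+1)}\big),$$

where $G$ bounds the gradients and $R$ measures the initial distance to a minimizer.

Two obstacles stand between this bound and a sharp one. **First**, for $p>1$ the inverse mirror map is only Hölder continuous. It magnifies small disagreements between devices, and the Euclidean step-size conditions no longer ensure stability. **Second**, averaging does not commute with the mirror map. The average model therefore does not follow the centralized recursion on which Euclidean analyses of acceleration rely.

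We overcome both obstacles. Our contributions are as follows.

- We prove that the HyperPrism iteration has error
$$O\Big(LR^2\Big[\Big(\frac{\chi}{T}\Big)^{\frac{2}{p+1}}+\Big(\frac{\chi H}{LRT}\Big)^{\frac{2}{p+2}}\Big]\Big),$$
where $L$ is the smoothness constant and $H$ measures heterogeneity at the optimum. This improves the exponent for every $p\ge1$, removes the extra factor $m$, and drops the gradient bound.
- We prove a matching lower bound for every constant step size. It is tight in $T,L,R,H,m,B,\zeta$ and $p$ simultaneously.
- We design *Predictive Mirror Aggregation* (PMA). For $H\le LR$, its error is $O(LR^2(\tau/T)^{(p+3)/(p+1)})$, with $\tau=O(\chi)$. Its exponent exceeds $1$ for every $p$, whereas that of [1] is at most $1/2$.
- We construct uniformly convex geometries in which no deterministic first-order algorithm beats PMA by more than an absolute constant.

## 2 Related Work

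**Aggregation in the Mirror Space.** Averaging dual variables goes back at least to Duchi *et al.* [3], who treat strongly convex mirror maps and Lipschitz losses. The closest works to ours are [1] and its predecessor [2], which allow uniformly convex maps. Qiu *et al.* [4] combine dual mixing with gradient tracking for nonconvex problems on a fixed network. They require a positive definite Hessian, which excludes the power maps with $p>1$.

**Sharp Rates with Heterogeneous Data.** In Euclidean space, Koloskova *et al.* [5] prove the case $p=1$ of our rate for the plain iteration. We follow them in measuring heterogeneity at the optimum. Glasgow *et al.* [6] and Patel *et al.* [7] give corresponding Euclidean lower bounds for periodic averaging.

**Acceleration over Networks.** Accelerated Euclidean methods are known for time-varying networks [8, 9], for nonsmooth losses [10], and for stochastic gradients on fixed networks [11]. On one device, the exponent $(p+3)/(p+1)$ is classical and optimal [12, 13, 14]. The usual way to decentralize such a method is to average to high precision at every step, as in [9], at the cost of a logarithmic factor. Single-device lower bounds count gradient queries, so they do not limit what local computation can achieve between rounds. For communication rounds, Arjevani and Shamir [15] prove a Euclidean lower bound of order $T^{-2}$.

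**Borrowed Tools.** PMA combines gradient tracking [16] with optimistic online-to-batch acceleration [17, 18]. Our mixing estimate applies the Nash method, known for time-varying chains [20, 21], to a lemma of Nedić *et al.* [19]. Our general lower bound uses the split chain function of [15] and interpolation with a Hilbert space, as studied by Pisier [22].

*To our knowledge, neither the exact rate of mirror-space aggregation nor the optimal communication rate under uniform convexity was known for any $p>1$.*

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

Device $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize

$$f(x)=\frac1m\sum_{i=1}^m f_i(x).$$

The objective in [1] is $F=mf$. We assume that a minimizer $x^*$ exists and write $f^*=f(x^*)$. In round $t=0,1,\dots$, device $i$ hears from device $j$ if the entry $(A_t)_{ij}$ of the weight matrix is positive.

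Models are measured in an arbitrary norm $\|\cdot\|$, and gradients in its dual $\|\cdot\|_*$. A *stack* $v=(v_1,\dots,v_m)$ has one vector per device. We write

$$\bar v=\frac1m\sum_i v_i,\qquad v^\perp=v-\bar v,\qquad |v|=\Big(\frac1m\sum_i\|v_i\|^2\Big)^{1/2},$$

using the dual norm for dual vectors. A single vector is identified with a constant stack. The stack of local gradients is $g(v)=(\nabla f_i(v_i))_i$.

### 3.2 Motivation

Two devices whose mirror images differ by $e$ can hold models about $e^{1/p}$ apart. The analysis in [1] charges this distance linearly. Smoothness allows a quadratic charge, and our lower bound shows that the plain iteration must pay it.

To go faster, we treat each device's dual variable as a prediction of the next network average. Disagreement then becomes part of the prediction error, which an optimistic method can absorb.

### 3.3 Distributed Mirror Descent

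Let $\phi$ be a mirror map, and let $D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$ be its Bregman divergence. The iteration analyzed in [1] is

$$z_{t+1}=A_tz_t-\eta\,g(w_t),\qquad w_{t,i}=[\nabla\phi]^{-1}(z_{t,i}). \tag{1}$$

Its error is measured at the mirror mean $\hat w_t=[\nabla\phi]^{-1}(\bar z_t)$. As in the theorem of [1], gradients are exact and all devices use one fixed map $\phi$.

## 4 The Design of Predictive Mirror Aggregation

PMA runs in $N$ stages. Each device keeps a model $x$, a dual variable $z$, and an estimate $s$ of the average gradient. It takes a mirror step along $s$, blends the result into its model, and evaluates one gradient there. It then corrects $z$ and $s$ by the observed change in its gradient.

Each stage reduces disagreement only by a constant factor. Below, $\tau$ is the mixing time of Definition 5.2. Applying $P_k$ means averaging with neighbors during the indicated rounds. The three stacks multiplied by $P_k$ are sent together.

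**Algorithm 1** Predictive Mirror Aggregation.

1. **Input:** a common initial model $w_0$, a step size $\eta$, and integers $N,\tau$.
2. Set $x_0=w_0$ and $z_0=\nabla\phi(w_0)$. Set $s_0=P_0\,g(x_0)$, where $P_0$ is the product of the first $N\tau$ weight matrices.
3. **For** $k=1,\dots,N$, let $\alpha_k=\eta(k+1)$, let $P_k$ be the product of the next $2\tau$ matrices, and compute
$$\begin{aligned}
u_k&=P_k(z_{k-1}-\alpha_ks_{k-1}), & w_{k,i}&=[\nabla\phi]^{-1}(u_{k,i}),\\
x_k&=\tfrac{k}{k+2}P_kx_{k-1}+\tfrac{2}{k+2}w_k, & \Delta_k&=g(x_k)-g(x_{k-1}),\\
s_k&=P_ks_{k-1}+\Delta_k, & z_k&=u_k-\alpha_k\Delta_k.
\end{aligned}$$
4. **Return** the stack $x^{\rm out}$ obtained by averaging $x_N$ for $\tau$ more rounds.

## 5 Analytical Results

We state the assumptions, give the two upper bounds, and compare them with earlier work. The proofs are in the Appendix.

### 5.1 Assumptions

**Assumption 5.1** (Connectivity)**.** Each $A_t$ is doubly stochastic with positive diagonal, and its positive entries are at least $\zeta$. For every $k\ge0$, the links of rounds $kB,\dots,(k+1)B-1$ together form a strongly connected graph.

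This is the assumption of [1], with the self-loops of its weight rule made explicit.

**Definition 5.2** (Mixing Time)**.** An integer $\tau\ge1$ is a *mixing time* if every product $P=A_{t+\tau-1}\cdots A_t$ satisfies $m\sum_j(P_{ij}-1/m)^2\le1/4$ for all $i$.

**Assumption 5.3** (Uniform Convexity)**.** The map $\phi$ is differentiable on $\mathbb R^d$, and $D(x,y)\ge\mu\|x-y\|^{p+1}$ for all $x,y$, where $p\ge1$ and $\mu>0$.

The normalization in [1] is $\mu=2^{1-p}/(p+1)$. It is satisfied in the $\ell_{p+1}$ norm by the *power map* $\phi(x)=\frac1{p+1}\sum_j|x_j|^{p+1}$, which generates the weighted power mean.

**Assumption 5.4** (Smooth Gradient)**.** Each $f_i$ is convex, and $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ for all $x,y$.

Throughout, $R>0$ and $H\ge0$ are numbers with

$$D(x^*,\hat w_0)\le\mu R^{p+1},\qquad |g(x^*)|\le H.$$

In particular, $\|x^*-\hat w_0\|\le R$. For the power map started at $0$, any $R\ge2\|x^*\|$ is admissible.

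### 5.2 Weighted Power Means and General Mirror Maps

**Lemma 5.5** (Consensus)**.** *Under Assumption 5.1, there is a mixing time $\tau\le1026\chi$, where $\chi=Bm^2/\zeta$.*

When $p=1$, we read $a^{2/(p-1)}$ as $0$ for $a\le1$ and as $\infty$ for $a>1$.

**Theorem 5.6** (Convergence of HyperPrism)**.** *Let Assumptions 5.1, 5.3 and 5.4 hold, let $\tau$ be a mixing time, and put $Z=|z_0^\perp|$. For every $\eta>0$, iteration (1) satisfies*

$$\frac1T\sum_{t=1}^T\big(f(\hat w_t)-f^*\big)\le\frac{D(x^*,\hat w_0)}{\eta T}+4L\Big(\frac{5\eta\tau H}{\mu}\Big)^{\frac2p}+4L\Big(\frac{15\eta\tau L}{\mu}\Big)^{\frac2{p-1}}+\frac{3pL\tau}{T}\Big(\frac Z\mu\Big)^{\frac2p}. \tag{2}$$

*The average of $f(w_{t,i})-f^*$ over all devices and all $0\le t<T$ is at most twice this bound.*

The four terms come from the initial distance, the heterogeneity, the flatness of the mirror map, and the initial disagreement. To balance them, define

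$$\varepsilon(n)=\min\Big\{1,\ \max\Big\{n^{-\frac1{p+1}},\ \Big(\frac{H}{LRn}\Big)^{\frac1{p+2}}\Big\}\Big\}.$$

**Corollary 5.7.** *With a common initial model and a suitable constant step size,*

$$\min_{0\le t\le T}f(\hat w_t)-f^*\le23\,LR^2\,\varepsilon(T/\tau)^2=O\big(LR^2\,\varepsilon(T/\chi)^2\big).$$

*If the losses are convex and $G$-Lipschitz instead of smooth, the bound is $7GR(\tau/T)^{1/(p+1)}$.*

The second statement shows that the extra factor $m$ in [1] is unnecessary even without smoothness.

### 5.3 Predictive Mirror Aggregation

**Theorem 5.8** (Convergence of PMA)**.** *Under the same assumptions, run Algorithm 1 with $\eta=\frac{\mu}{335L}\big(RN^{-1/(p+1)}\big)^{p-1}$. It uses $(3N+1)\tau$ rounds and $N+1$ gradients per device, and*

$$\max_i f(x_i^{\rm out})-f^*\le\frac{2044\,LR^2}{N^{(p+3)/(p+1)}}+\frac{2H^2}{4^NL}. \tag{3}$$

For $H\le LR$ and $T\ge4\tau$, taking $N=\lfloor T/(4\tau)\rfloor$ gives error $O(LR^2(\tau/T)^{(p+3)/(p+1)})$ within $T$ rounds.

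### 5.4 Comparison to Previous Work

Table 1: Error in $f$ for $L=R=H=G=1$, up to constants.

| Result | Setting | Error | Relation to this paper |
|---|---|---|---|
| Du *et al.* [1] | any $p$, bounded gradients | $(m\chi/T)^{1/(p+1)}$ | improved |
| Koloskova *et al.* [5] | Euclidean, $p=1$ | $(\chi/T)^{2/3}$ | recovered |
| Li and Lin [8] | Euclidean, accelerated | $(\chi/T)^2$ | recovered |
| Single device [12, 13] | $m=1$, accelerated | $T^{-(p+3)/(p+1)}$ | recovered |
| **Corollary 5.7** | any $p$, iteration (1) | $(\chi/T)^{2/(p+2)}$ | tight for (1) |
| **Theorem 5.8** | any $p$, PMA | $(\tau/T)^{(p+3)/(p+1)}$ | optimal for the class |

The table assumes $T\ge\chi$. It states the Euclidean results for the worst network allowed by Assumption 5.1.

## 6 Worst-Case Evaluation

We test both upper bounds against explicit hard instances.

### 6.1 Setup

**Networks.** In both networks below, $A_t=I$ except in rounds $B-1,2B-1,\dots$. In those rounds, the *periodic network* averages over all devices, so $B$ is a mixing time. The *path network* instead applies $W=I-\zeta\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $m$ vertices and $\zeta\le1/3$.

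**Algorithms.** A *deterministic first-order algorithm with budget $Q$* knows the norm, the mirror map, the network and all parameters. At each time $t=0,\dots,T$, device $i$ may compute freely and query $(f_i(x),\nabla f_i(x))$ at arbitrary points. In round $t$, between times $t$ and $t+1$, it may send arbitrary messages along its links. At most $Q$ queries are made in total. The output may be any function of all the answers received by all devices.

**Delay.** Call the times $(j-1)\ell,\dots,j\ell-1$ *phase $j$*. A network has *delay $\ell$* if there are disjoint sets $V_0,V_1$, each containing at least $m/3$ devices, such that no chain of messages leads from either set to the other within one phase.

For $m\ge2$, the periodic network has delay $B$. Taking the $\lceil m/3\rceil$ devices at each end shows that the path network has delay $B(m+1-2\lceil m/3\rceil)\ge Bm/6$.

### 6.2 Results

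**Theorem 6.1** (Tightness for HyperPrism)**.** *Consider the path network with $m$ even, the power map on $\mathbb R^2$ with any $p\ge1$, and the initial model $0$. For all $T\ge1$, $L,R,\eta>0$ and $H\ge0$, there are losses satisfying our assumptions with these parameters for which iteration (1) has*

$$\min_{0\le t\le T}f(\hat w_t)-f^*\ge10^{-9}\,LR^2\,\varepsilon(T/\chi)^2.$$

Thus the worst-case error of HyperPrism with the best constant step size is $\Theta(LR^2\varepsilon(T/\chi)^2)$.

**Theorem 6.2** (Lower Bound for All Algorithms)**.** *Fix $p\ge1$, $L,R>0$, integers $T,Q\ge1$, and a network with delay $\ell$. There is a finite-dimensional normed space, with a mirror map satisfying Assumption 5.3 for $\mu=2^{1-p}/(p+1)$, that has the following property. For every deterministic first-order algorithm with budget $Q$, there are convex quadratic losses with parameters $L$, $R$ and $H=0$, relative to the initial model $0$, on which its output $x$ satisfies*

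$$f(x)-f^*\ge\frac{LR^2}{384\,(\lfloor T/\ell\rfloor+2)^{(p+3)/(p+1)}}.$$

**Corollary 6.3** (Optimal Rates)**.** *Let $m\ge2$ and $H\le LR$. Consider deterministic first-order algorithms whose budget is arbitrarily large but independent of the dimension. Take the worst case over all norms, mirror maps and losses satisfying our assumptions.*

1. *Over networks with mixing time $\tau\le T/4$, the optimal error is $\Theta(LR^2(\tau/T)^{(p+3)/(p+1)})$. PMA attains it with three vectors per message.*
2. *Over networks satisfying Assumption 5.1 with $\zeta\le1/3$ and $Bm\le T/2$, the optimal error with unrestricted messages is $\Theta(LR^2(Bm/T)^{(p+3)/(p+1)})$.*

*Proof.* The lower bounds are Theorem 6.2 on the periodic and path networks. The first upper bound is Theorem 5.8. For the second, forwarding all gradients gives every device $\nabla f$ at a common point within $Bm$ rounds. Each device can therefore run the single-device version of PMA on $f$, with $N=\lfloor T/(Bm)\rfloor-1$. □

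## 7 Conclusion

On smooth convex heterogeneous losses, the exact convergence exponent of HyperPrism is $2/(p+2)$. The best exponent available in its setting is $(p+3)/(p+1)$, and PMA attains it.

The lower bounds have definite scopes. Theorem 6.1 concerns constant step sizes. Theorem 6.2 concerns deterministic algorithms and the worst uniformly convex geometry, so particular norms may allow fewer rounds. Like the theorem of [1], our results do not cover degrees $p$ that vary between devices or rounds.

## 8 Appendix

### 8.1 Main Notations and Basic Inequalities

Table 2: Main notations. Other symbols are local to each proof.

| Symbol | Description |
|---|---|
| $\bar v,\ v^\perp$ | Arithmetic mean of a stack, and deviation from it |
| $\hat w_t$ | Mirror mean $[\nabla\phi]^{-1}(\bar z_t)$ |
| $D_t$ | $D(x^*,\hat w_t)$ |
| $\tau,\ \chi$ | Mixing time, and $Bm^2/\zeta$ |
| $\Lambda_x(y)$ | $\frac1m\sum_i[f_i(x_i)+\langle\nabla f_i(x_i),y-x_i\rangle]$, for a stack $x$ |

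**Mixing.** For any constant stack $c$, we have $|v^\perp|\le2|v-c|$. A doubly stochastic matrix preserves $\bar v$ and, by Jensen's inequality, does not increase $|v^\perp|$. If $P$ is a product of $\tau$ consecutive matrices, Cauchy–Schwarz gives

$$\|(Pv)_i-\bar v\|=\Big\|\sum_j\big(P_{ij}-\tfrac1m\big)v_j^\perp\Big\|\le\tfrac12|v^\perp|\quad\text{for every }i. \tag{4}$$

**The mirror map.** The map $\phi$ is strictly convex and superlinear, so $\nabla\phi$ is a bijection. Since $D(x,y)+D(y,x)=\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$,

$$D(x,y)\le\|\nabla\phi(x)-\nabla\phi(y)\|_*\|x-y\|,\qquad \|x-y\|\le\Big(\frac{\|\nabla\phi(x)-\nabla\phi(y)\|_*}{\mu}\Big)^{1/p}. \tag{5}$$

By Jensen's inequality, the second bound also holds for stacks in the norm $|\cdot|$. Expanding the divergences gives

$$\langle\nabla\phi(a)-\nabla\phi(b),w-x^*\rangle=D(x^*,a)-D(x^*,b)+D(w,b)-D(w,a). \tag{6}$$

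**Smoothness.** In any norm, the linearization error between $x$ and $y$ of a convex $L$-smooth function $h$ lies between $\frac1{2L}\|\nabla h(x)-\nabla h(y)\|_*^2$ and $\frac L2\|x-y\|^2$ [24, Theorem 2.1.5]. Hence, for a stack $x$ and a point $y$,

$$\frac1{2L}|g(x)-g(y)|^2\le f(y)-\Lambda_x(y)\le\frac L2|x-y|^2. \tag{7}$$

The same fact gives $\|\nabla f(x)\|_*^2\le2L(f(x)-f^*)$. So for any two points,

$$f(y)-f^*\le2\big(f(x)-f^*\big)+L\|y-x\|^2. \tag{8}$$

**Absorption.** For $\delta\ge0$ and $a>0$,

$$\delta^2-\delta^{2p}/a^2\le a^{2/(p-1)}. \tag{9}$$

For $p>1$, the left side is positive only when $\delta^{p-1}<a$, and the bound follows. For $p=1$, it holds by our convention.

### 8.2 Proof of Lemma 5.5

We use Lemmas 3 and 4 of [19]. Let $x\in\mathbb R^m$ have sum zero and sorted entries $x_{(1)}\ge\dots\ge x_{(m)}$. Those lemmas state that applying a block of $B$ matrices satisfying Assumption 5.1 decreases $V=\|x\|_2^2$ by at least

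$$\frac\zeta2\sum_{j<m}(x_{(j)}-x_{(j+1)})^2.$$

Row $i$ of a product, minus the uniform vector, is obtained by applying the transposed matrices in reverse order to $e_i-\mathbf 1/m$. Transposed blocks still satisfy Assumption 5.1. At every step, the positive and negative parts of the current vector $x$ each have mass at most $1$.

Suppose $x\ne0$, and put $M=\|x\|_\infty$, so that $V\le2M$. Changing sign if needed, assume $x_{(1)}=M$. The number $n$ of entries above $M/2$ satisfies $n\le2/M$ and $n<m$. The first $n$ gaps sum to at least $M/2$, so

$$\sum_j(x_{(j)}-x_{(j+1)})^2\ge\frac{M^2}{4n}\ge\frac{M^3}8\ge\frac{V^3}{64}.$$

One block therefore replaces $V$ by at most $V(1-\zeta V^2/128)$, which increases $V^{-2}$ by at least $\zeta/64$. After $k=\lceil1024m^2/\zeta\rceil$ blocks, $V\le1/(4m)$.

Any $(k+1)B$ consecutive rounds contain $k$ whole blocks, and the remaining rounds do not increase $V$. Finally, $(k+1)B\le1026\chi$. □

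### 8.3 Proof of Theorem 5.6

Write

$$g_t=g(w_t),\qquad e_t=|w_t-\hat w_{t+1}|,\qquad S^2=\frac1T\sum_{t<T}|g_t-g(x^*)|^2.$$

**Descent.** We have $\bar z_{t+1}=\bar z_t-\eta\bar g_t$. Identity (6), with $a=\hat w_t$ and $b=w=\hat w_{t+1}$, gives

$$\Lambda_{w_t}(\hat w_{t+1})-\Lambda_{w_t}(x^*)=\langle\bar g_t,\hat w_{t+1}-x^*\rangle\le\frac{D_t-D_{t+1}}\eta. \tag{10}$$

Apply the upper bound in (7) at $\hat w_{t+1}$ and the lower bound at $x^*$. Add $\frac L2e_t^2$ to both sides and average over $t$:

$$\frac1T\sum_{t<T}\Big(f(\hat w_{t+1})-f^*+\frac L2e_t^2\Big)\le\frac{D_0}{\eta T}+\frac LT\sum_{t<T}e_t^2-\frac{S^2}{2L}. \tag{11}$$

**Disagreement.** Let $\kappa_t=2^{-\lfloor t/\tau\rfloor}$, so that $\sum_t\kappa_t=2\tau$. Unrolling (1) and using (4),

$$|z_t-\bar z_{t+1}|\le\kappa_tZ+b_t,\qquad b_t=\eta|g_t|+2\eta\sum_{s<t}\kappa_{t-1-s}|g_s|. \tag{12}$$

The convolution kernel defining $b_t$ has mass at most $5\eta\tau$. Young's convolution inequality yields

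$$\Big(\frac1T\sum_{t<T}b_t^2\Big)^{1/2}\le5\eta\tau(H+S).$$

Also, $\sum_t\kappa_t^{2/p}=\tau/(1-4^{-1/p})\le\frac43p\tau$. Put $h=5\eta\tau/\mu$. By (5), Jensen's inequality, and $(a+b)^{2/p}\le2a^{2/p}+2b^{2/p}$,

$$\frac1T\sum_{t<T}e_t^2\le\frac{3p\tau}T\Big(\frac Z\mu\Big)^{2/p}+4(hH)^{2/p}+4(hS)^{2/p}.$$

**Eliminating $S$.** With $\delta=(hS)^{1/p}$, inequality (9) gives

$$4L(hS)^{2/p}-\frac{S^2}{2L}\le4L\Big(\delta^2-\frac{\delta^{2p}}{(3Lh)^2}\Big)\le4L(3Lh)^{2/(p-1)}.$$

So the right side of (11) is at most the right side of (2). This proves (2). The claim about local models follows from (8) and the term $\frac L2e_t^2$ on the left of (11). □

### 8.4 Proof of Corollary 5.7

If $\varepsilon(T/\tau)=1$, use $f(\hat w_0)-f^*\le LR^2/2$. Otherwise, set

$$\delta=R\,\varepsilon(T/\tau),\qquad \eta=\frac{\mu\delta^p}{15\tau\max\{H,L\delta\}}.$$

The second and third terms of (2) are each at most $4L\delta^2$, and the fourth is zero. We have $R^{p+1}\tau/T\le\delta^{p+1}$ and $R^{p+1}\tau H/T\le L\delta^{p+2}$, so the first term is at most $15L\delta^2$. Lemma 5.5 gives the form with $\chi$.

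For Lipschitz losses, take $\delta=R(\tau/T)^{1/(p+1)}$ and $\eta=\mu\delta^p/(5\tau G)$. Then (5) and (12) give $e_t\le\delta$. Combine (10) with

$$f(\hat w_{t+1})\le\Lambda_{w_t}(\hat w_{t+1})+2Ge_t,\qquad \Lambda_{w_t}(x^*)\le f^*.$$

The average error is at most $D_0/(\eta T)+2G\delta\le7G\delta$. □

### 8.5 Proof of Theorem 5.8

Let $g_k=g(x_k)$ and $\Gamma_k=\eta(k+1)(k+2)/2$, so that $\Gamma_k=\Gamma_{k-1}+\alpha_k$. Averaging the updates gives

$$\bar s_k=\bar g_k,\qquad \bar z_k=\bar z_{k-1}-\alpha_k\bar g_k,\qquad \Gamma_k\bar x_k=\Gamma_{k-1}\bar x_{k-1}+\alpha_k\bar w_k. \tag{13}$$

For $k\ge1$, define

$$b_k=\alpha_k|\Delta_k|,\qquad e_k=|u_k-\bar z_k|,\qquad \delta_k=(e_k/\mu)^{1/p}.$$

Set all three to zero at $k=0$. By (5), $|w_k-\hat w_k|\le\delta_k$. For a scalar sequence, write $[a]=(\sum_{k=0}^Na_k^2)^{1/2}$.

**Step 1: Prediction error.** Put $U_0=0$, $U_k=|u_k^\perp|$ and $S_k=\alpha_{k+1}|s_k^\perp|$. By (4), each $P_k$ with $k\ge1$ reduces disagreement by a factor of at least $4$. Since $\alpha_{k+1}\le2\alpha_k$,

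$$S_k\le\tfrac12S_{k-1}+4b_k,\qquad U_k\le\tfrac14(U_{k-1}+2b_{k-1}+S_{k-1}),\qquad e_k\le U_k+b_k.$$

The triangle inequality for $[\cdot]$ gives $[S]\le2S_0+8[b]$, and then $[U]\le\frac13(10[b]+2S_0)$. Therefore

$$[e]^2\le\big(\tfrac{13}3[b]+\tfrac23S_0\big)^2\le20\big([b]^2+S_0^2\big). \tag{14}$$

**Step 2: Model disagreement.** Put $X_k=(k+2)|x_k^\perp|$. Since $|w_k^\perp|\le2\delta_k$, we have $X_k\le\frac14X_{k-1}+4\delta_k$, with $X_0=0$. Hence $[X]\le\frac{16}3[\delta]$, and

$$\sum_{k=0}^N\Gamma_k|x_k^\perp|^2\le\frac\eta2[X]^2\le15\eta[\delta]^2. \tag{15}$$

**Step 3: The mirror step.** Apply (6) with $a=\hat w_{k-1}$, $b=\hat w_k$ and $w=w_{k,i}$, and average over $i$. By (5) and Cauchy–Schwarz, the average of $D(w_{k,i},\hat w_k)$ is at most $e_k\delta_k$. Thus

$$\alpha_k\langle\bar g_k,\bar w_k-x^*\rangle\le D_{k-1}-D_k+e_k\delta_k. \tag{16}$$

**Step 4: Function values.** Smoothness gives

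$$|\Delta_k|^2\le2|g_k-g(\bar x_{k-1})|^2+2L^2|x_{k-1}^\perp|^2.$$

Together with (7), this yields

$$\begin{aligned}
f(\bar x_k)&\le\Lambda_{x_k}(\bar x_k)+\tfrac L2|x_k^\perp|^2,\\
\Lambda_{x_k}(\bar x_{k-1})&\le f(\bar x_{k-1})-\tfrac1{4L}|\Delta_k|^2+\tfrac L2|x_{k-1}^\perp|^2,\\
\Lambda_{x_k}(\bar w_k)&\le f^*+\langle\bar g_k,\bar w_k-x^*\rangle.
\end{aligned}$$

Let $E_k=f(\bar x_k)-f^*+\frac L2|x_k^\perp|^2$. The function $\Lambda_{x_k}$ is affine, and $\Gamma_{k-1}/\alpha_k^2\ge1/(4\eta)$. So (13) and (16) imply

$$\Gamma_kE_k\le\Gamma_{k-1}E_{k-1}+D_{k-1}-D_k+e_k\delta_k+L\Gamma_k|x_k^\perp|^2-\frac{b_k^2}{16\eta L}.$$

Sum over $k$, and insert (14) and (15):

$$\Gamma_NE_N\le\eta E_0+D_0+\frac{S_0^2}{16\eta L}+\sum_{k=1}^N\Big(e_k\delta_k+15\eta L\delta_k^2-\frac{e_k^2}{320\eta L}\Big). \tag{17}$$

**Step 5: Absorbing the errors.** Let $\delta_*=RN^{-1/(p+1)}$, so that $a:=335\eta L/\mu=\delta_*^{p-1}$. We have

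$$e_k\delta_k\le\frac{e_k^2}{640\eta L}+160\eta L\delta_k^2,\qquad e_k=\mu\delta_k^p,\qquad 175\cdot640\le335^2.$$

By (9), each summand in (17) is therefore at most

$$175\eta L\big(\delta_k^2-\delta_k^{2p}/a^2\big)\le175\eta L\delta_*^2.$$

Next, $E_0\le LR^2/2$ and $D_0\le\mu R^{p+1}=335\eta LN\delta_*^2$. The initial averaging gives $|s_0^\perp|\le2^{1-N}(H+LR)$, so

$$\frac{S_0^2}{16\eta L}\le\eta\Big(\frac{2H^2}{4^NL}+\frac{LR^2}2\Big).$$

Since $R^2\le N\delta_*^2$, inequality (17) becomes

$$\frac{\Gamma_N}\eta E_N\le511LN\delta_*^2+\frac{2H^2}{4^NL}.$$

By (4) and (8), every device has $f(x_i^{\rm out})-f^*\le2E_N$. Using $\Gamma_N/\eta\ge\max\{2,N^2/2\}$ gives (3). □

### 8.6 Proof of Theorem 6.1

Write points of $\mathbb R^2$ as $(x,y)$, and their mirror images as $(X,Y)$. Set

$$\epsilon=\varepsilon(T/\chi),\qquad \rho=R/2,\qquad \delta=\epsilon\rho/1248,\qquad \beta=(2\delta)^p.$$

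It suffices to find an instance with $\|x^*\|\le\rho$ whose error is at least $L\delta^2/64$ at all times $t\le T$.

**Case 1: $\eta L\delta\ge\beta$.** Give every device the loss $h(x-\delta)$, where $h(0)=0$ and $h'(s)=L\max\{-\delta,\min\{s,\delta\}\}$. A minimizer is $(\delta,0)$, and the heterogeneity is zero.

The first step moves $x$ from $0$ to $(\eta L\delta)^{1/p}\ge2\delta$. The derivative there is $L\delta$, so the second step returns to $0$. The iterates alternate between these points, and both have error at least $L\delta^2/2$.

**Case 2: $\eta L\delta<\beta$.** We build an instance in which a small disagreement in $y$ switches off the gradient in $x$.

*The instance.* Label the devices along the path by $i\in\{\pm\frac12,\pm\frac32,\dots,\pm\frac{m-1}2\}$, and let $\sigma_i$ be the sign of $i$. Call $i$ *outer* if $|i|\ge m/6$. At least half of the devices are outer. Let $o_i$ be $1$ for outer devices and $0$ otherwise. For $H'\in\{0,H\}$, to be chosen below, define

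$$f_i(x,y)=-H'\sigma_iy+\frac L8\,o_i\big(\delta(1-x/\rho)-\sigma_iy\big)_+^2.$$

The vector $(\delta/\rho,\sigma_i)$ has dual norm at most $2$, so $f_i$ is convex and $L$-smooth. The linear terms cancel in $f$. Hence $(\rho,0)$ is a minimizer, $f^*=0$, and the heterogeneity is $H'$. Pairing $i$ with $-i$ and using convexity gives

$$f(x,y)\ge L\delta^2/64\qquad\text{whenever }x\le\rho/2. \tag{18}$$

*The dynamics.* Put

$$q_{t,i}=\frac{\eta L}4\,o_i\big(\delta(1-x_{t,i}/\rho)-\sigma_iy_{t,i}\big)_+.$$

By induction, $X_t$ and $q_t$ are even in $i$, and $Y_t$ is odd. We have

$$X_{t+1}=A_tX_t+\frac\delta\rho q_t,\qquad Y_{t+1}=K_tY_t+\eta H'\mathbf 1+q_t. \tag{19}$$

The second equation is restricted to $i>0$, with $(K_t)_{ij}=(A_t)_{ij}-(A_t)_{i,-j}$. From now on, $Y_t$ denotes this restriction.

Each $K_t$ is either $I$ or one fixed matrix $K$. Since $\zeta\le1/3$, the matrix $K$ is nonnegative, symmetric and substochastic, and its off-diagonal row sums are at most $2/3$. Thus $X_t,Y_t\ge0$, and

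$$0\le q_{t,i}\le\eta L\delta/4\le\beta/4,\qquad q_{t,i}=0\ \text{ if }Y_{t,i}\ge\delta^p. \tag{20}$$

The vector $\psi_i=\sin(\pi i/m)$ satisfies $K\psi=\lambda\psi$, where

$$1-\lambda=2\zeta\big(1-\cos(\pi/m)\big)\le\min\{2/3,\ \pi^2\zeta/m^2\}.$$

Let $n=\lceil m^2/(12\zeta)\rceil\le m^2/(6\zeta)$ and $\ell=nB\ge\chi/12$. The inequality $1-s\ge3^{-3s/2}$ on $[0,2/3]$ gives $\lambda^n\ge3^{-\pi^2/4}>1/16$.

A product $M$ of at most $\ell$ consecutive matrices $K_t$ equals $K^j$ for some $j\le n$. Since $\psi\le\mathbf 1$, and $\psi_i\ge1/2$ at outer devices,

$$(M\mathbf 1)_i=(M^\top\mathbf 1)_i\ge1/32\qquad\text{for outer }i>0. \tag{21}$$

*The total progress.* We claim that $H'$ can be chosen so that

$$\Sigma:=\sum_{t<T}\bar q_t\le1248\,\beta\,\epsilon^{-p-1}. \tag{22}$$

Suppose first that $\epsilon^{p+1}\le\chi/T$, and take $H'=0$. Then $Y_{t,i}\le3\beta$ for all $t$, by induction. If $q_{t,i}=0$, the inductive step follows from substochasticity. Otherwise, (20) gives

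$$Y_{t+1,i}\le\delta^p+\tfrac23\cdot3\beta+\beta/4\le3\beta.$$

Consider any window of at most $\ell$ rounds. By (19) and (21), the mean of $Y$ at its end is at least $1/32$ of the sum of $\bar q_t$ over the window. That sum is therefore at most $96\beta$. At most $12T/\chi+1\le13\epsilon^{-p-1}$ windows cover all rounds, which proves (22).

Suppose next that $\epsilon^{p+1}>\chi/T$. The definition of $\epsilon$ then gives $\epsilon^{p+2}\le\chi H/(LRT)$, and hence $H\ge\epsilon LR\ge L\delta$. Take $H'=H$. By (19) and (21), outer devices satisfy

$$Y_{t,i}\ge\eta H\min\{t,\ell\}/32.$$

If $\eta H\ell\ge32\delta^p$, then $q_t=0$ for all $t\ge32\delta^p/(\eta H)$. Thus

$$\Sigma\le\frac{\eta L\delta}4\Big(1+\frac{32\delta^p}{\eta H}\Big)\le\frac\beta4+8\delta^p\le5\beta.$$

If $\eta H\ell<32\delta^p$, then

$$\Sigma\le\frac{T\eta L\delta}4\le96\,\delta^p\,\frac{TL\epsilon R}{H\chi}\le96\,\delta^p\epsilon^{-p-1}.$$

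Both bounds imply (22).

Finally, for every $t\le T$,

$$\bar X_t\le\frac\delta\rho\,\Sigma\le\Big(\frac{2\rho}{1248}\Big)^p\le\Big(\frac\rho2\Big)^p.$$

The first coordinate of $\hat w_t$ is therefore at most $\rho/2$, and (18) completes the proof. □

### 8.7 Proof of Theorem 6.2

Put $r=p+1$ and $n=\lfloor T/\ell\rfloor+2$. The times $0,\dots,T$ occupy $n-1$ phases.

**Step 1: A family of orthonormal frames.** Consider the Euclidean space

$$\mathbb E=\bigoplus_{k=1}^n(\mathbb R^{Q+3})^{\otimes(k-1)}\otimes\mathbb R^{Q+2}.$$

For a sequence $\mathbf v=(v_1,\dots,v_n)$ of unit vectors in $\mathbb R^{Q+2}$, let $\tilde v_j=(1,v_j)/\sqrt2$. Define $u_0=0$ and, in the $k$-th summand,

$$u_k(\mathbf v)=\tilde v_1\otimes\dots\otimes\tilde v_{k-1}\otimes v_k.$$

The vectors $u_1,\dots,u_n$ are orthonormal. They have two further properties.

First, once $v_1,\dots,v_{k-1}$ are fixed, $u_k$ is linear in $v_k$. We can therefore choose $v_k$ so that $u_k$ is orthogonal to any $Q+1$ given points.

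Second, for two sequences $\mathbf v,\mathbf v'$, put $\pi_k=\prod_{j\le k}\frac{1+\langle v_j,v_j'\rangle}2$. Then $1=\pi_0\ge\pi_1\ge\dots\ge\pi_n\ge0$, and

$$\gamma_k:=\langle u_k(\mathbf v),u_k(\mathbf v')\rangle=\pi_{k-1}\langle v_k,v_k'\rangle=2\pi_k-\pi_{k-1}.$$

So the sequence $0,\gamma_1,\dots,\gamma_n$ has total variation at most $4$.

Define $M_{\mathbf v}x=(\langle u_k-u_{k-1},x\rangle)_{k=1}^n$ and $x_{\mathbf v}=\sum_ku_k(\mathbf v)$. Orthonormality and the variation bound give

$$\|M_{\mathbf v}x\|_2\le2\|x\|_2,\qquad \|x_{\mathbf v}\|_2=\sqrt n,\qquad \|M_{\mathbf v'}x_{\mathbf v}\|_2\le4. \tag{23}$$

**Step 2: The norm.** We use three standard facts about complex interpolation of finite-dimensional normed spaces $X_0,X_1$ [23].

- The norm of $[X_0,X_1]_\theta$ is at most $\|x\|_{X_0}^{1-\theta}\|x\|_{X_1}^\theta$.
- A linear map with norms $C_0,C_1$ between the endpoint spaces has norm at most $C_0^{1-\theta}C_1^\theta$ between the interpolated spaces.
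- Write $\ell_s^2(X)$ for pairs with the $\ell_s$-sum norm. For $1\le s_0,s_1\le\infty$, we have $[\ell_{s_0}^2(X_0),\ell_{s_1}^2(X_1)]_\theta=\ell_s^2([X_0,X_1]_\theta)$ isometrically, where $1/s=(1-\theta)/s_0+\theta/s_1$.

On the complexification of $\mathbb E$, let $X_1$ carry the Euclidean norm, and let

$$\|x\|_{X_0}=\max\Big\{\tfrac12\sup_{\mathbf v}\|M_{\mathbf v}x\|_2,\ n^{-1/2}\|x\|_2\Big\}.$$

Let $\|\cdot\|$ be the restriction to $\mathbb E$ of the norm of $[X_0,X_1]_{2/r}$. For $r=2$, this means the Euclidean norm. The first two facts and (23) give

$$\|M_{\mathbf v}x\|_2\le2\|x\|,\qquad \|x_{\mathbf v}\|\le2n^{1/r}. \tag{24}$$

**Step 3: The mirror map.** The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on $\ell_\infty^2(X_0)$ and on $\ell_1^2(X_0)$. It has norm $\sqrt2$ on $\ell_2^2(X_1)$. With $r'=r/(r-1)$, interpolation gives the Clarkson inequalities

$$\begin{aligned}
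\|x+y\|^r+\|x-y\|^r&\le2^{r-1}\big(\|x\|^r+\|y\|^r\big),\\
\|x+y\|^{r'}+\|x-y\|^{r'}&\le2\big(\|x\|^{r'}+\|y\|^{r'}\big).
\end{aligned}$$

By the second inequality, the convex function $\|\cdot\|^{r'}$ has symmetric second differences $o(\|y\|)$. It is therefore differentiable, and so is its $p$-th power $\omega=\|\cdot\|^r$. By convexity and the first inequality,

$$\omega(y)+\tfrac12\langle\nabla\omega(y),x-y\rangle\le\omega\Big(\frac{x+y}2\Big)\le\frac{\omega(x)+\omega(y)}2-2^{-r}\|x-y\|^r.$$

Hence $\phi=\frac2r\omega$ satisfies Assumption 5.3 with $\mu=2^{1-p}/(p+1)$. Moreover, $\|x^*\|\le R/2$ implies $D(x^*,0)\le\mu R^r$. Neither the norm nor $\phi$ depends on $\mathbf v$ or on the algorithm.

**Step 4: The losses.** Let $a=R/(4n^{1/r})$ and $x^*=ax_{\mathbf v}$. By (24), $\|x^*\|\le R/2$. Define

$$h_1(x)=(\langle u_1,x\rangle-a)^2,\qquad h_k(x)=\langle u_k-u_{k-1},x\rangle^2\quad(2\le k\le n).$$

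Devices in $V_1$ receive $\frac L8\sum_{k\text{ odd}}h_k$. Devices in $V_0$ receive $\frac L8\sum_{k\text{ even}}h_k$. All others receive $0$.

Each Hessian is positive semidefinite. By (24), its quadratic form is at most $\frac L4\|M_{\mathbf v}x\|_2^2\le L\|x\|^2$, so every loss is convex and $L$-smooth. All losses and gradients vanish at $x^*$, so $f^*=0$ and $H=0$.

If $\langle u_n,x\rangle=0$, the $n$ expressions being squared sum to $-a$. Cauchy–Schwarz then gives

$$f(x)\ge\frac L{24}\sum_kh_k(x)\ge\frac{La^2}{24n}=\frac{LR^2}{384\,n^{1+2/r}}. \tag{25}$$

**Step 5: Choosing the frame.** We choose $v_j$ during phase $j$. In that phase, we answer queries as if only $h_1,\dots,h_j$ were present. Call the set holding $h_j$ *active*, and the other set *passive*.

By the definition of delay, the queries of either set in this phase do not depend on the answers given to the other set in the same phase. We may therefore simulate the phase in the following order.

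1. Generate and answer the passive queries. Their answers involve only $u_1,\dots,u_{j-1}$.
2. Choose $v_j$ so that $u_j$ is orthogonal to every query generated so far.
3. Generate and answer the active queries.

After the last phase, choose $v_n$ so that $u_n$ is orthogonal to all queries and to the output. Each choice imposes at most $Q+1$ linear conditions, so it is possible by Step 1.

It remains to check that all answers agree with the final losses. A term $h_k$ omitted at a passive query in phase $j$ has $k\ge j+1$. A term omitted at an active query has $k\ge j+2$. In both cases $k\ge2$, and both $u_{k-1}$ and $u_k$ were chosen after the query was generated. They are orthogonal to it, so $h_k$ and $\nabla h_k$ vanish there.

The simulation is thus the algorithm's actual run on the final instance. Its output is orthogonal to $u_n$, and (25) proves the theorem. □
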